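# A Short Proof of the Second-Order Necessary Conditions for a Strong Local Minimum in a Problem with Endpoint and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Osmolovskii's second-order necessary conditions for a strong local minimum. The setting is the Mayer problem on a fixed time interval with twice continuously differentiable data, finitely many endpoint equalities and inequalities, and finitely many control inequalities whose active gradients are linearly independent. The optimal control is measurable and essentially bounded, and no qualification is imposed on the dynamics or on the endpoint constraints. Needles of width $O(\varepsilon^2)$ are placed on a variation of size $\varepsilon$ along a critical direction. Brouwer's theorem and a single finite-dimensional separation then give the minimum principle and the second-order inequality together. Neither relaxation nor conditions for a weak minimum are used.

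**Keywords** Strong minimum · Pontryagin minimum principle · Needle variation · Critical cone · Quadratic form

**Mathematics Subject Classification** 49K15

## 1 Introduction

Second-order necessary conditions in optimal control assert that, for each critical direction, the second variation of the Lagrange function is nonnegative for some tuple of multipliers. For a strong local minimum, the tuple can be chosen among those satisfying the Pontryagin minimum principle. Conditions of this form come from the school of Milyutin. Osmolovskii stated them in 1978 (see [1]) and published a long proof, for a very general problem, in [2].

In [3], Osmolovskii gave a shorter proof for problems with endpoint and control constraints. That proof has three layers. The first is the theorem on a weak minimum from [4], which rests on the Lyusternik theorem. The second is the passage to relaxed problems, justified by Dmitruk's approximation theorem [5]. The third is a compactness argument over all these problems. Bonnans, Dupuis and Pfeiffer [6] also use relaxation, for problems with state and mixed constraints.

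Other approaches lead to related statements. General control sets are treated by Frankowska and Osmolovskii [7, 8] and by Ioffe [9]. As explained in [3], endpoint equalities are absent from [7] and require an additional regularity assumption in [9]. Deng [10] considers convex control sets and multipliers of the weak type. Earlier conditions without normality assumptions are due to Warga [11] and to Gilbert and Bernstein [12].

Our method belongs to the tradition of the original proof of the maximum principle [13]: construct a cone of needle variations, apply a topological argument, and separate. The version based on Brouwer's theorem is discussed in [14], and Sussmann [15] uses it for higher-order conditions. The closest work known to us is that of Avakov and Magaril-Il'yaev [16]; see also [17]. In [16], a critical direction is scaled as the square root of the other parameters, as it is here, and Brouwer's theorem is applied. The reference control there is interior to the set of admissible controls, and the proof passes through mixes of controls, an abstract inverse function theorem and the finite intersection property. We claim no originality for the general scheme or for the scaling.

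The contribution of the present work is a reduction of the whole main theorem of [3], active control constraints included, to two short lemmas. The first is one Taylor expansion followed by a fixed point argument. The second handles almost active control constraints by multiplying the critical control variation by an explicit scalar weight. It does the job usually assigned to Hoffman's error bound or to Dmitruk's density lemma [18]. None of the three layers of [3] is needed, and regular and degenerate endpoint constraints are treated at once. Besides Taylor's formula, Gronwall's inequality and basic Lebesgue theory, we use only three classical finite-dimensional theorems, listed in Sect. 2.3.

Section 2 contains the problem and the theorem. The proof occupies Sect. 3, and Sect. 4 contains some final comments.

## 2 First- and Second-Order Necessary Conditions

### 2.1 Statement of the Problem

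We keep the notation of [3]. Let $\mathcal W=W^{1,1}([0,1],\mathbb R^{d(x)})\times L^\infty([0,1],\mathbb R^{d(u)})$. For $w=(x,u)\in\mathcal W$, put $\xi=(\xi_0,\xi_1)=(x(0),x(1))$. The problem is

$$\text{minimize } F_0(\xi) \quad\text{subject to}\quad F_i(\xi)\le0,\ \ i=1,\dots,k,\qquad K(\xi)=0, \tag{1}$$

$$\dot x=f(x,u),\qquad u(t)\in U:=\{a\in\mathbb R^{d(u)}:\ g(a)\le0\}\quad\text{a.e. in }[0,1]. \tag{2}$$

The maps $f$, $F_i$, $K$ (with values in $\mathbb R^s$) and $g$ (with values in $\mathbb R^r$) are of class $C^2$. We assume that

$$\text{for every }a\in U,\text{ the gradients }g_i'(a),\ i\in I_g(a):=\{i:\ g_i(a)=0\},\text{ are linearly independent.} \tag{3}$$

This is the assumption as stated in [3, Sect. 4]. In [3, Sect. 2.1], $g(u)=0$ is printed in place of $g(u)\le 0$. That is a misprint: it would allow $g(u)=(u^2,-1)$, for which minimizing $x(1)$ subject to $\dot x=u$, $x(0)=0$ admits no multipliers.

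A pair satisfying the constraints is *admissible*. An admissible pair $\hat w=(\hat x,\hat u)$ is a *strong local minimum* if $F_0(\xi)\ge F_0(\hat\xi)$ for all admissible pairs with $\|x-\hat x\|_\infty$ sufficiently small.

### 2.2 Multipliers, Critical Cone and the Main Theorem

Fix an admissible pair $\hat w$. Derivatives written without arguments are evaluated at $\hat w(t)$, $\hat u(t)$ or $\hat\xi$, and square brackets enclose the arguments of a second derivative. Multipliers are row vectors. Put $l=\sum_{i=0}^k\alpha_iF_i+\beta K$.

Let $M$ be the set of tuples $\lambda=(\alpha,\beta,p,\mu)$, with $p\in W^{1,\infty}$ and $\mu\in L^\infty$, such that

$$\alpha\ge0,\qquad |\alpha|+|\beta|=1,\qquad \alpha_iF_i(\hat\xi)=0,\quad i=1,\dots,k, \tag{4}$$

$$-\dot p=pf_x,\qquad -p(0)=l_{\xi_0},\qquad p(1)=l_{\xi_1}, \tag{5}$$

$$\mu\ge0,\qquad \mu g(\hat u)=0,\qquad pf_u+\mu g'=0, \tag{6}$$

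$$p(t)f(\hat x(t),a)\ge p(t)f(\hat x(t),\hat u(t))\quad\forall a\in U,\ \text{ for a.a. }t. \tag{7}$$

The *critical cone* $\mathcal C$ consists of all $w=(x,u)\in\mathcal W$ such that

$$F_i'\xi\le0\ \text{ if }i=0\text{ or }F_i(\hat\xi)=0,\qquad K'\xi=0,\qquad \dot x=f'w,$$

$$g_i'(\hat u(t))u(t)\le0\quad\forall i\in I_g(\hat u(t)),\ \text{ for a.a. }t.$$

The *quadratic form* is

$$\Omega(w,\lambda)=l''[\xi,\xi]+\int_0^1\big(pf''[w,w]+\mu g''[u,u]\big)\,dt .$$

The following is Theorem 2.2 of [3].

**Theorem 2.1** *Let the data be of class $C^2$ and let* (3) *hold. If $\hat w$ is a strong local minimum in problem* (1)–(2), *then $M$ is nonempty, and for every $w\in\mathcal C$ there is $\lambda\in M$ with $\Omega(w,\lambda)\ge0$. In particular,*

$$\sup_{\lambda\in M}\Omega(w,\lambda)\ge0\qquad\forall w\in\mathcal C .$$

### 2.3 Classical Facts Used in the Proof

*Brouwer's theorem.* A continuous map of a closed simplex into itself has a fixed point.

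*Separation theorem.* If $\mathcal N\subset\mathbb R^m$ is nonempty and convex, and $y_0\notin\operatorname{int}\mathcal N$, then there is $\nu\ne0$ with $\nu y\ge\nu y_0$ for all $y\in\mathcal N$. The set $\mathcal N$ need not be closed, and its interior may be empty.

*Karush–Kuhn–Tucker theorem.* Under (3), if $a$ minimizes a $C^1$ function $\varphi$ on $U$, then $\varphi'(a)+\mu g'(a)=0$ for some $\mu\ge0$ with $\mu g(a)=0$.

## 3 Proof of the Main Result

Throughout this section, $\hat w$ is a strong local minimum. We choose a bounded representative of $\hat u$ with all values in $U$.

### 3.1 Cone of Variations

We make two harmless reductions. First, subtract a constant from $F_0$ and delete the inactive endpoint inequalities, assigning $\alpha_i=0$ to them. Then the map

$$\Phi=(F_0,\dots,F_k,K),\quad\text{with values in }\mathbb R^m,\quad m=k+1+s,$$

vanishes at $\hat\xi$. Second, multiply $f$ by a smooth compactly supported function of $x$ that equals one near $\hat x([0,1])$. Then $f$ is bounded and Lipschitz whenever $u$ ranges over a bounded set, so all trajectories below exist on $[0,1]$. After both changes, $\hat w$ is still a strong local minimum, and it suffices to prove the theorem for the new problem.

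Put $Q=\mathbb R^{k+1}_+\times\{0\}\subset\mathbb R^m$ and $e_0=(1,0,\dots,0)\in Q$. The endpoint conditions in the definition of $\mathcal C$ now read $\Phi'\xi\in-Q$.

Define a Lipschitz $m\times d(x)$ matrix function $P$ and a matrix $B$ by

$$-\dot P=Pf_x,\qquad P(1)=\Phi_{\xi_1},\qquad B=P(0)+\Phi_{\xi_0}.$$

Integrating the derivative of $Pz$ gives, for every absolutely continuous $z$,

$$\Phi'\,(z(0),z(1))=Bz(0)+\int_0^1P(\dot z-f_xz)\,dt. \tag{8}$$

Let $\mathcal L\subset(0,1)$ be the set of Lebesgue points of $\hat u$; it has full measure. Put

$$\Delta(t,a)=P(t)\big(f(\hat x(t),a)-f(\hat x(t),\hat u(t))\big).$$

For fixed $a$, we have $|\Delta(t',a)-\Delta(t,a)|\le C(|t'-t|+|\hat u(t')-\hat u(t)|)$. Hence every $t\in\mathcal L$ is a Lebesgue point of $\Delta(\cdot,a)$.

Let $\mathcal N\subset\mathbb R^m$ be the convex cone of all finite sums

$$\sigma+Bb+\sum_j\tau_j\Delta(t_j,a_j),\qquad \sigma\in Q,\quad b\in\mathbb R^{d(x)},\quad\tau_j\ge0,\quad (t_j,a_j)\in\mathcal L\times U.$$

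Finally, for $w\in\mathcal C$ and $v\in L^\infty([0,1],\mathbb R^{d(u)})$, put

$$q(w,v)=\tfrac12\Phi''[\xi,\xi]+\int_0^1P\big(f_uv+\tfrac12f''[w,w]\big)\,dt\in\mathbb R^m.$$

### 3.2 Needles on a Parabolic Variation

**Lemma 3.1** *Let $w=(x,u)\in\mathcal C$ and $v\in L^\infty$. Suppose that, for all sufficiently small $\varepsilon>0$,*

$$\hat u+\varepsilon u+\varepsilon^2v\in U\quad\text{a.e. in }[0,1]. \tag{9}$$

*Then $-q(w,v)\notin\operatorname{int}\mathcal N$.*

*Proof* Write $q=q(w,v)$ and suppose that $-q\in\operatorname{int}\mathcal N$. Choose $\delta>0$ and a closed simplex $S\subset\mathcal N$ whose interior contains $y^*:=-q-\delta e_0$. Represent each vertex of $S$ as in the definition of $\mathcal N$, and interpolate using barycentric coordinates. This gives fixed pairs $(t_j,a_j)\in\mathcal L\times U$, $j=1,\dots,N$, and affine functions $\sigma(y)\in Q$, $b(y)\in\mathbb R^{d(x)}$, $\tau_j(y)\ge0$ on $S$ such that

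$$y=\sigma(y)+Bb(y)+\sum_{j=1}^N\tau_j(y)\Delta(t_j,a_j),\qquad y\in S. \tag{10}$$

*Step 1: the variation.* Fix a constant $c$ larger than all values of all $\tau_j$. For small $\varepsilon$ and every $y\in S$, the intervals

$$E_j=t_j+\varepsilon^2\,[\,jc,\ jc+\tau_j(y)\,]$$

lie in $(0,1)$ and are pairwise disjoint, even if some of the $t_j$ coincide. Their union $E$ has measure $O(\varepsilon^2)$. Define a control with values in $U$ by

$$\tilde u=a_j\ \text{ on }E_j,\qquad \tilde u=\hat u+\varepsilon u+\varepsilon^2v\ \text{ outside }E.$$

Let $\tilde x$ solve

$$\dot{\tilde x}=f(\tilde x,\tilde u),\qquad \tilde x(0)=\hat x(0)+\varepsilon x(0)+\varepsilon^2b(y).$$

For fixed $\varepsilon$, the controls $\tilde u$ are uniformly bounded and depend continuously on $y$ in $L^1$. By Gronwall's inequality, $\tilde\xi=(\tilde x(0),\tilde x(1))$ is continuous in $y$.

*Step 2: the expansion.* All estimates here are uniform in $y\in S$ and in a.a. $t$. The function $z=\tilde x-\hat x-\varepsilon x$ satisfies

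$$z(0)=\varepsilon^2b(y),\qquad \dot z=f(\hat x+\varepsilon x+z,\tilde u)-f(\hat w)-\varepsilon f'w.$$

Hence $|\dot z|\le C(|z|+\varepsilon^2+\chi_E)$, where $\chi_E$ is the indicator function of $E$. Gronwall's inequality gives $\|z\|_\infty=O(\varepsilon^2)$. Taylor's formula now yields

$$\dot z-f_xz=\begin{cases}\varepsilon^2\big(f_uv+\frac12f''[w,w]\big)+o(\varepsilon^2)&\text{outside }E,\\[2pt] f(\hat x,a_j)-f(\hat x,\hat u)+O(\varepsilon)&\text{on }E_j,\end{cases} \tag{11}$$

$$\Phi(\tilde\xi)=\varepsilon\Phi'\xi+\Phi'\,(z(0),z(1))+\tfrac12\varepsilon^2\Phi''[\xi,\xi]+o(\varepsilon^2). \tag{12}$$

Since $t_j$ is a Lebesgue point and $E_j\subset[t_j,t_j+(N+1)c\varepsilon^2]$, we also have

$$\int_{E_j}\Delta(t,a_j)\,dt=\varepsilon^2\tau_j(y)\Delta(t_j,a_j)+o(\varepsilon^2).$$

Substitute (11) into (8), and the result into (12). In view of (10), we obtain

$$\Phi(\tilde\xi)=\varepsilon\Phi'\xi+\varepsilon^2\big(q+y-\sigma(y)+\rho_\varepsilon(y)\big), \tag{13}$$

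where $\rho_\varepsilon\to0$ uniformly on $S$ as $\varepsilon\to0$. By Step 1, $\rho_\varepsilon$ is continuous on $S$.

*Step 3: the fixed point.* For small $\varepsilon$, the map $y\mapsto y^*-\rho_\varepsilon(y)$ sends $S$ into itself, so it has a fixed point $y$. At this point $q+y+\rho_\varepsilon(y)=-\delta e_0$, and (13) becomes

$$\Phi(\tilde\xi)+\varepsilon^2\delta e_0=\varepsilon\Phi'\xi-\varepsilon^2\sigma(y)\in-Q.$$

Thus $(\tilde x,\tilde u)$ is admissible and $F_0(\tilde\xi)\le-\varepsilon^2\delta<F_0(\hat\xi)$. Since $\|\tilde x-\hat x\|_\infty=O(\varepsilon)$, this contradicts the strong local minimality of $\hat w$. $\square$

### 3.3 Arbitrary Critical Directions

There is a bounded measurable $d(u)\times r$ matrix function $R(t)$ such that

$$g_i'(\hat u(t))R(t)\eta=\eta_i\qquad\forall\eta\in\mathbb R^r,\quad i\in I_g(\hat u(t)). \tag{14}$$

Indeed, let $I$ be a nonempty set of indices and $g_I=(g_i)_{i\in I}$. By (3), the matrix $A=g_I'(a)$ has full row rank on the compact set $\{a\in U:\ g_I(a)=0,\ |a|\le\sup|\hat u|\}$. So $A^\top(AA^\top)^{-1}$ is continuous and bounded there. For $a=\hat u(t)$ and $I=I_g(\hat u(t))$, take its columns as the columns of $R(t)$ with indices in $I$, and let all other columns be zero.

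For a given $w\in\mathcal C$, condition (9) may fail for every $v$, because $g_i(\hat u(t))$ may take negative values arbitrarily close to zero. Simply setting $u=0$ at such times may destroy the condition $\Phi'\xi\in-Q$. A scalar weight repairs this.

**Lemma 3.2** *Let $w=(x,u)\in\mathcal C$ and $v=-\frac12Rg''[u,u]$. Then $-q(w,v)\notin\operatorname{int}\mathcal N$.*

*Proof* The sets

$$T_n=\{t\in[0,1]:\ g_i(\hat u(t))\notin(-1/n,0)\ \text{ for all }i\}$$

increase to $[0,1]$. We first construct, for large $n$, measurable scalar functions $\theta_n$ such that

$$0\le\theta_n\le2,\qquad\theta_n=0\text{ outside }T_n,\qquad\theta_n\to1\text{ a.e.},\qquad\int_0^1\theta_nPf_uu\,dt=\int_0^1Pf_uu\,dt. \tag{15}$$

If $Pf_uu=0$ a.e., take $\theta_n=\chi_{T_n}$. Otherwise, let $h$ be the column formed by a maximal family of components of $Pf_uu$ that is linearly independent in $L^2$. The Gram matrices $G_n=\int_{T_n}hh^\top dt$ converge to the positive definite matrix $\int_0^1hh^\top dt$. So, for large $n$, we can put

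$$\gamma_n=G_n^{-1}\int_{[0,1]\setminus T_n}h\,dt,\qquad\theta_n=\chi_{T_n}\,(1+h^\top\gamma_n).$$

Then $\gamma_n\to0$ and $\int_0^1\theta_nh\,dt=\int_{T_n}h\,dt+G_n\gamma_n=\int_0^1h\,dt$. Since $h$ is bounded and its components span those of $Pf_uu$, this proves (15).

Put $u_n=\theta_nu$, and let $x_n$ solve $\dot x_n=f_xx_n+f_uu_n$, $x_n(0)=x(0)$. By (8) and (15), $\Phi'\,(x_n(0),x_n(1))=\Phi'\xi$. As $\theta_n\ge0$, it follows that $w_n=(x_n,u_n)\in\mathcal C$. With $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^r$, define

$$v_n=-R\big(\tfrac12g''[u_n,u_n]+n^{-1}\chi_{T_n}\mathbf 1\big).$$

Fix $n$. Outside $T_n$, we have $u_n=v_n=0$. Almost everywhere on $T_n$, Taylor's formula, (14) and the sign condition in $\mathcal C$ give, uniformly in $t$,

$$g_i(\hat u+\varepsilon u_n+\varepsilon^2v_n)\le\begin{cases}-\varepsilon^2/n+o(\varepsilon^2),&i\in I_g(\hat u(t)),\\[2pt] -1/n+O(\varepsilon),&i\notin I_g(\hat u(t)).\end{cases}$$

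Thus $(w_n,v_n)$ satisfies (9), and $-q(w_n,v_n)\notin\operatorname{int}\mathcal N$ by Lemma 3.1.

As $n\to\infty$, we have $u_n\to u$ and $v_n\to v$ boundedly a.e., and hence $x_n\to x$ uniformly. By dominated convergence, $q(w_n,v_n)\to q(w,v)$. The complement of $\operatorname{int}\mathcal N$ is closed, and the lemma follows. $\square$

### 3.4 Proof of Theorem 2.1

Let $w\in\mathcal C$, $v=-\frac12Rg''[u,u]$ and $q=q(w,v)$. By Lemma 3.2 and the separation theorem, there is $\nu=(\alpha,\beta)$ with $|\alpha|+|\beta|=1$ and $\nu y\ge-\nu q$ for all $y\in\mathcal N$. Since $\mathcal N$ is a cone containing zero,

$$\nu q\ge0\qquad\text{and}\qquad\nu y\ge0\quad\forall y\in\mathcal N.$$

Put $p=\nu P$ and note that $l=\nu\Phi$. We apply the second inequality to the three kinds of generators of $\mathcal N$.

- The elements of $Q$ give $\alpha\ge0$, so (4) holds.
- The vectors $Bb$ give $\nu B=0$. Together with the definition of $P$, this is (5).
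- The vectors $\Delta(t,a)$ give (7) at every $t\in\mathcal L$.

By (7), $\hat u(t)$ minimizes $p(t)f(\hat x(t),\cdot)$ on $U$. The Karush–Kuhn–Tucker theorem therefore provides $\mu(t)$ satisfying (6) for each $t\in\mathcal L$. Multiply $pf_u+\mu g'=0$ by $R$ on the right. Since $\mu_i(t)=0$ for inactive $i$, (14) gives

$$\mu=-pf_uR.$$

Hence $\mu$ is measurable and bounded, and $\lambda=(\alpha,\beta,p,\mu)\in M$. The same formula gives $pf_uv=\frac12\mu g''[u,u]$, and therefore

$$\Omega(w,\lambda)=2\nu q\ge0.$$

Taking $w=0$ shows that $M\neq\emptyset$. The theorem is proved. $\square$

## 4 Conclusions

For problem (1)–(2) with $C^2$ data and under assumption (3), the main theorem of [3] follows from the single geometric fact that $-q$ is not an interior point of the cone of needle variations. The minimum principle is obtained along the way. No normality assumption is needed, because the case of a cone with empty interior is covered by the same separation.

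The comparison controls in Lemma 3.1 are uniformly bounded and tend to $\hat u$ in $L^1$. So the proof also applies, unchanged, to a Pontryagin minimum, the notion considered in [2, 6]. The description of $U$ by inequalities enters only through the critical cone, Sect. 3.3 and the recovery of $\mu$.

The argument does rely on the endpoint constraints being finite in number. It would be interesting to know whether an equally short proof exists when pure state constraints are added.
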